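# The sharp sub-constant term of hyperplane rounding for the positive semidefinite Grothendieck problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Frostig and Wang showed that rank reduction followed by hyperplane rounding approximates the $n$-variable positive semidefinite Grothendieck problem with expected ratio about $2/\pi+0.225/\sqrt n$. We find the best constant in this guarantee. Hyperplane rounding of any optimal relaxed solution, with no rank reduction, has expected ratio at least $2/\pi+c_*/\sqrt n-4/n$, where
$$c_*=\tfrac2\pi\sqrt{\pi-7/3}=0.5723\ldots$$
For infinitely many $n$, we construct instances on which $c_*$ is asymptotically tight, even against the true optimum. Their relaxed optimum is unique, and replacing the hyperplane by any randomly rotated partition of the sphere does not improve the constant. For all large $n$, the constant measured against the relaxation is at most $0.5743$.

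## 1 Introduction

An instance of the positive semidefinite Grothendieck problem is a positive semidefinite (PSD) matrix $A\in\mathbb R^{n\times n}$. The task is to compute
$$\mathrm{QP}^*_A=\max_{x\in\{\pm1\}^n}\mathrm{QP}_A(x),\qquad \mathrm{QP}_A(x)=x^TAx .$$

The standard algorithm replaces each sign by a unit vector, solves the resulting semidefinite program (SDP), and splits the vectors by a random hyperplane (Goemans and Williamson, 1995). Its expected ratio is at least $2/\pi$ (Rietz, 1974; Nesterov, 1998). This constant is the limiting integrality gap (see Alon and Naor, 2006), and achieving a larger one is NP-hard (Briët et al., 2017).

The term that vanishes with $n$ is less well understood. Briët et al. (2010) showed that rounding from rank $k$ gains about $1/(\pi k)$ over $2/\pi$, which is $\Omega(1/n)$ in general. Frostig and Wang (2014) first reduce the rank of an optimal solution to about $\sqrt{2n}$, using the bound of Barvinok (1995) and Pataki (1998), and so gain about $1/(\pi\sqrt{2n})$. They also give an integrality gap of $2/\pi+\tilde O(n^{-1/3})$ and ask whether their guarantee can be improved. Hildebrand (2021) gives bounds that depend on the computed solution.

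We determine how far the guarantee of Frostig and Wang's algorithm can be raised. Two observations give the improved analysis. First, optimality forces $A$ to dominate a matrix built from the primal and dual solutions. Second, this makes the gain depend on a single number $q$, an effective rank. The cubic term of the arcsine series contributes about $1/(\pi q)$, the familiar gain from low rank. The later terms contribute a constant times $q/n$, a gain from *high* rank. The sum is smallest at $q\approx1.112\sqrt n$, which is already below the Barvinok–Pataki bound.

The matching examples come from Kerdock codes with some coordinates deleted. As in Karloff's (1999) examples for MAX-CUT, the relaxation is essentially exact and the loss is due to rounding. Alon et al. (2001) give other constructions of that kind. Those works concern the leading constant, and ours must also control the next term.

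### 1.1 Formal setup and main result

**Notation.** The unit sphere of $\mathbb R^k$ is $\mathcal S^k$, and $S^{\circ j}$ is the entrywise $j$th power of a matrix $S$. Constants in $O(\cdot)$ are absolute. We write
$$\frac2\pi\arcsin t=\sum_{j\text{ odd}}a_jt^j .$$
The $a_j$ are positive and sum to $1$. We have $a_1=2/\pi$ and $a_3=1/(3\pi)$, and we put
$$\beta=\sum_{j\ge5}a_j=1-\frac7{3\pi},\qquad c_*=2\sqrt{\beta/\pi}.$$

For $A\ne0$, the relaxation is
$$\mathrm{SDP}^*_A=\max\{\operatorname{tr}(AS): S\succeq0,\ \operatorname{diag}(S)=\mathbf 1\}.$$
Factor a feasible $S$ of rank $k$ as $XX^T$, where $X$ has rows $v_1,\dots,v_n\in\mathcal S^k$. Hyperplane rounding outputs $\hat x=\operatorname{sgn}(Xg)$ for a uniform $g\in\mathcal S^k$. By Grothendieck's identity,
$$\mathbb E\,\mathrm{QP}_A(\hat x)=\sum_{j\text{ odd}}a_j\operatorname{tr}(AS^{\circ j}).\tag{1}$$

**Theorem 1.** *Let $S$ be feasible, of any rank, with $\operatorname{tr}(AS)\ge(1-n^{-5})\,\mathrm{SDP}^*_A$. Then hyperplane rounding satisfies*
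$$\frac{\mathbb E\,\mathrm{QP}_A(\hat x)}{\mathrm{SDP}^*_A}\ \ge\ \frac2\pi+\frac{c_*}{\sqrt n}-\frac4n .$$

Such an $S$ can be found in polynomial time. Some optimality is needed for a gain of this order. If $A$ is the all-ones matrix and every off-diagonal entry of $S$ is $n^{-1/3}$, rounding yields only $(2/\pi+O(n^{-2/3}))\operatorname{tr}(AS)$.

Our examples apply to a wider class of roundings. An *oblivious rounding* first chooses a measurable function $\Phi:\mathcal S^k\to[-1,1]$. The choice may be random and may depend on $A$ and $X$ in any way. It then draws an independent, uniformly random orthogonal matrix $U$, and outputs independent signs $\hat x_i$ with means $\Phi(Uv_i)$.

This class contains hyperplane rounding, the rounding functions of Feige and Langberg (2006), and the low-dimensional partitions of Avidor and Zwick (2005). It also contains any of these preceded by a Gaussian projection to lower dimension.

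**Theorem 2.** *In each case below there is a PSD matrix $A\in\mathbb R^{n\times n}$ with $\mathrm{SDP}_A^*=1$ and a unique optimal solution, such that every oblivious rounding of that solution obeys the stated bound.*

*(a) For $n=N^2/2+N$, where $N\ge16$ is a power of $4$,*
$$\mathbb E\,\mathrm{QP}_A(\hat x)\le\frac2\pi+\frac{c_*}{\sqrt n}+O(n^{-2/3}),\qquad\text{while}\qquad \mathrm{QP}_A^*\ge1-\frac4n .$$

*(b) For every sufficiently large $n$,*
$$\mathbb E\,\mathrm{QP}_A(\hat x)\le\frac2\pi+\frac{0.5743}{\sqrt n}.$$

A rank reduction that preserves the objective cannot change a unique optimum. So $c_*$ is the largest $c$ for which Frostig and Wang's algorithm has expected ratio at least $2/\pi+(c-o(1))/\sqrt n$ on all instances.

Section 2 introduces the effective rank, and Section 3 proves Theorem 1. Section 4 proves Theorem 2. Section 5 finds the corresponding constants when the output consists of unit vectors of a fixed dimension.

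## 2 Effective rank

Scale $A$ so that $\mathrm{SDP}_A^*=1$. By SDP duality there is a diagonal matrix $D=\operatorname{diag}(w)$ with $D\succeq A$ and $\sum_iw_i=1$. In particular, $w_i\ge0$. Given a feasible $S=XX^T$, define
$$M=X^TDX=\sum_iw_iv_iv_i^T,\qquad q=(\operatorname{tr}M^{1/2})^2 .$$
Since $\operatorname{tr}M=1$, we have $1\le q\le\operatorname{rank}(M)$. We call $q$ the *effective rank*.

The first lemma is a stable form of complementary slackness.

**Lemma 3.** *Suppose $\operatorname{tr}(AS)=1-\epsilon$. Let $\eta>0$ and $H=M+\eta I$. Then*
$$A\succeq DXH^{-1}X^TD-\frac\epsilon\eta D .$$

*Proof.* Put $Z=D-A$. Then $0\preceq Z\preceq D$ and $\operatorname{tr}(X^TZX)=\epsilon$. Take $y\in\mathbb R^n$ and $u\in\mathbb R^k$. Expanding $(y-Xu)^TA(y-Xu)\ge0$ and using $X^TAX\preceq M$ gives
$$y^TAy\ge2y^TDXu-u^TMu-2y^TZXu .$$
By Cauchy–Schwarz for the form $Z$,
$$2y^TZXu\le2\sqrt{y^TDy}\,\sqrt\epsilon\,\|u\|\le\eta\|u\|^2+\frac\epsilon\eta\,y^TDy .$$
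Hence $y^TAy\ge 2y^TDXu-u^THu-(\epsilon/\eta)\,y^TDy$. Now choose $u=H^{-1}X^TDy$. ∎

Each $S^{\circ j}$ is PSD with unit diagonal. Lemma 3 therefore gives
$$\operatorname{tr}(AS^{\circ j})\ge E_j-\frac\epsilon\eta,\qquad E_j=\sum_{i,l}w_iw_l\,(v_i^TH^{-1}v_l)\,(v_i^Tv_l)^j .\tag{2}$$
The terms of $E_j$ can be negative, so we cannot just keep those with $i=l$. We use instead weighted versions of the rank and moment arguments behind the bounds of Welch (1974) and Sidelnikov (1974).

**Lemma 4.** *For every positive definite $H$ and every odd $j$,*
$$E_j\ge\frac{\big(\operatorname{tr}(H^{-1/2}M)\big)^2}{n},\qquad\text{and}\qquad E_3\ge\frac3{(\operatorname{tr}H^{1/2})^2+2\operatorname{tr}H}.$$

*Proof.* Write $j=2t-1$ and consider the square matrix
$$B=\sum_iw_i\,\big(H^{-1/2}v_i\otimes v_i^{\otimes(t-1)}\big)\big(v_i^{\otimes t}\big)^T .$$
It has rank at most $n$, trace $\operatorname{tr}(H^{-1/2}M)$, and squared Frobenius norm $E_j$. The first bound follows from $(\operatorname{tr}B)^2\le\operatorname{rank}(B)\,\|B\|_F^2$.

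For the second, choose coordinates with $H=\operatorname{diag}(\nu)$, and let $T=\sum_iw_iv_i^{\otimes4}$. Then
$$E_3=\sum_{a,b,c,e}T_{abce}^2/\nu_a .\tag{3}$$
The numbers $t_{ab}=T_{aabb}$ are symmetric in $a,b$ and sum to $1$. Keep only the index patterns $aaaa$, $aabb$, $abab$ and $abba$ in (3). By symmetry and the arithmetic–geometric mean inequality,
$$E_3\ge\sum_a\frac{t_{aa}^2}{\nu_a}+3\sum_{a\ne b}\frac{t_{ab}^2}{\sqrt{\nu_a\nu_b}} .$$
Cauchy–Schwarz now gives
$$1=\Big(\sum_{a,b}t_{ab}\Big)^2\le E_3\Big(\sum_a\nu_a+\frac13\sum_{a\ne b}\sqrt{\nu_a\nu_b}\Big)=\frac{E_3}{3}\Big((\operatorname{tr}H^{1/2})^2+2\operatorname{tr}H\Big).\qquad∎$$

## 3 Rounding from any rank

*Proof of Theorem 1.* With $H=M+\eta I$, put
$$\sigma=\operatorname{tr}H^{1/2},\qquad\sigma'=\operatorname{tr}(H^{-1/2}M),\qquad Q=\sigma^2+2\operatorname{tr}H .$$
Insert (2) into (1). Use the second bound of Lemma 4 for $j=3$ and the first for $j\ge5$. This gives
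$$\mathbb E\,\mathrm{QP}_A(\hat x)\ge\frac2\pi(1-\epsilon)+\frac1{\pi Q}+\frac{\beta\sigma'^2}{n}-\frac\epsilon\eta .\tag{4}$$

Take $\eta=n^{-4}$. Since $k\le n$, we have $\operatorname{tr}H\le2$ and $\sigma\le\sqrt{2n}$. Also
$$0\le\sigma-\sigma'=\eta\operatorname{tr}H^{-1/2}\le n\sqrt\eta=1/n .$$
Thus $\sigma^2-\sigma'^2\le3$, and $\sigma'^2\ge Q-7$. As $\epsilon\le n^{-5}$, the right side of (4) is at least
$$\frac2\pi+\frac1{\pi Q}+\frac{\beta Q}n-\frac{7\beta+1+2/\pi}{n}\ \ge\ \frac2\pi+2\sqrt{\frac\beta{\pi n}}-\frac4n .\qquad∎$$

### 3.1 Instances of bounded rank

If $S$ is exactly optimal, we can let $\eta\to0$ in (4) and obtain
$$\mathbb E\,\mathrm{QP}_A(\hat x)\ge\frac2\pi+\frac1{\pi(q+2)}+\frac{\beta q}n .\tag{5}$$
For MAX-CUT on a triangle, where $n=3$ and $q=2$, this gives $0.8877\ldots$, against the true ratio $8/9$.

Optimality also gives $DX=AX$. Hence $M=X^TAX$ and $q\le\operatorname{rank}(A)$. The right side of (5) decreases in $q$ up to $\sqrt{n/(\pi\beta)}-2$. So if $\operatorname{rank}(A)\le r\le\sqrt{n/(\pi\beta)}-2$, then (5) holds with $r$ in place of $q$. The $\Omega(1/\operatorname{rank}(A))$ gain of Frostig and Wang therefore needs no rank reduction either.

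## 4 Tight instances

Let $v_1,\dots,v_m\in\mathcal S^k$ with $k\ge6$. Put $\rho_{il}=v_i^Tv_l$, and let $\rho$ denote $\rho_{il}$ for independent uniform indices $i,l$. Call the family *admissible* if

1. $\mathbb E\rho^2=1/k$;
2. $\mathbb E\rho^4\le3/k^2$;
3. every symmetric matrix $B$ with $v_i^TBv_i=0$ for all $i$ is diagonal.

Changing the signs of the vectors preserves admissibility. The matrix $\frac1m\sum_iv_iv_i^T$ has trace $1$ and squared Frobenius norm $\mathbb E\rho^2$, so condition 1 says that it equals $I/k$. Consequently the quadratic form
$$F(x)=k\,\Big\|\frac1m\sum_{i\le m}x_iv_i\Big\|^2$$
is at most $1$ on sign vectors. Forms of this type, with random $v_i$, are the integrality gap instances in Alon and Naor (2006) and Frostig and Wang (2014).

Let $\psi(t)=\sum_{j\ge5}a_jt^{j+1}$, so that $\psi(1)=\beta$ and $0\le\psi(t)\le t^6$ on $[-1,1]$. By (1), the expected value of $F$ under hyperplane rounding is
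$$V_0=k\sum_ja_j\,\mathbb E\rho^{j+1}\le\frac2\pi+\frac1{\pi k}+k\,\mathbb E\psi(\rho).\tag{6}$$
This value is also unaffected by sign changes.

### 4.1 Making the optimum unique

**Lemma 5.** *Given an admissible family and $n\ge m+k$, there is a PSD matrix $A\in\mathbb R^{n\times n}$ of rank $k$ with $\mathrm{SDP}_A^*=1$ and the following properties. Its optimal solution is unique, and is the Gram matrix of vectors in $\mathcal S^k$ beginning with $v_1,\dots,v_m$. For every $x\in\{\pm1\}^n$,*
$$|\mathrm{QP}_A(x)-F(x_1,\dots,x_m)|\le4/n .$$

*Proof.* Let $v_{m+1},\dots,v_n$ be standard basis vectors, using each at least once. Set $w_i=(1-1/n)/m$ for $i\le m$. Give the copies of each basis vector positive weights with total $1/(nk)$. Let $X$ have rows $v_i$, and let $D=\operatorname{diag}(w)$. Then $\operatorname{tr}D=1$ and $X^TDX=I/k$. Define
$$A=k\,DXX^TD .$$

The matrix $D^{-1/2}AD^{-1/2}$ is the orthogonal projection onto the column space of $D^{1/2}X$. So $D-A$ is PSD, and its kernel is the column space of $X$. Every feasible solution therefore has value at most $\operatorname{tr}D=1$, and $XX^T$ attains this value.

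Any optimal solution has its range in that kernel, so it equals $X(I+B)X^T$ for a symmetric $B$. Feasibility gives $v_i^TBv_i=0$ for all $i\le n$. Condition 3 makes $B$ diagonal, and the basis vectors then force $B=0$.

Finally, $\mathrm{QP}_A(x)=\|\sqrt k\sum_iw_ix_iv_i\|^2$. The indices $i>m$ contribute a vector of norm at most $1/n$ inside this norm. Hence $\sqrt{\mathrm{QP}_A}$ and $\sqrt F$ differ by at most $2/n$, and both lie in $[0,1]$. ∎

### 4.2 Other partitions of the sphere

**Lemma 6.** *The signs of an admissible family can be chosen so that every oblivious rounding satisfies $\mathbb EF(\hat x)\le V_0+O(k^{-4/3})$.*

*Proof.* Let $P_j$ be the Gegenbauer polynomial of degree $j$ for $\mathcal S^k$, normalized by $P_j(1)=1$. Write $\Phi_j$ for the degree-$j$ spherical harmonic component of $\Phi$. Norms are in $L^2$ of the uniform probability measure. We use three standard facts (see Müller, 1966):

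- The matrix $(P_j(\rho_{il}))_{i,l}$ is PSD.
- For $u,v\in\mathcal S^k$, we have $\mathbb E_U\,\Phi(Uu)\Phi(Uv)=\sum_j\|\Phi_j\|^2P_j(u^Tv)$.
- $P_j(t)=\mathbb E\,(t+\mathrm i\sqrt{1-t^2}\,\xi)^j$, where $\xi$ is a coordinate of a uniform point of $\mathcal S^{k-1}$.

Put $b_j=k\,\mathbb E[\rho P_j(\rho)]$ and $\tau=k/m$. Then $b_j\ge0$ and $b_1=1$. The pairs $i=l$ show that $\mathbb E\rho^4\ge1/m$, so $\tau\le3/k\le1/2$.

We first arrange that $b_j=O(1/k)$ uniformly over $j\ne1$. In the third fact, the base has modulus at most $\min\{1,|t|+|\xi|\}$. For $j\ge3$ this gives $|P_j(t)|=O(|t|^3+k^{-3/2})$, and therefore
$$b_j=O\big(k\,\mathbb E\rho^4+k^{-1/2}\,\mathbb E|\rho|\big)=O(1/k).$$
For $j=0,2$ the polynomial $tP_j(t)$ is odd. If the vectors receive independent random signs, the terms with $i\ne l$ have mean zero, so $b_0+b_2$ has mean $2\tau$. Fix signs with $b_0+b_2\le2\tau$.

It suffices to treat a fixed $\Phi$. By the second fact and $\hat x_i^2=1$, the value $V(\Phi)=\mathbb EF(\hat x)$ is
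$$V(\Phi)=\tau+(1-\tau)\|\Phi_1\|^2+\sum_{j\ne1}(b_j-\tau)\|\Phi_j\|^2 .\tag{7}$$

Write $\Phi_1=\|\Phi_1\|\,\zeta$, where $\zeta(v)=\sqrt k\,e^Tv$ for some unit vector $e$. Let $h=\operatorname{sgn}\zeta$. Then $V(h)=V_0$ and $\|h_1\|=\mathbb E|\zeta|\ge1/2$. Define
$$\delta=\|h_1\|-\|\Phi_1\|=\mathbb E\big[\,|\zeta|\,|h-\Phi|\,\big]\ge0 .$$
The density of $\zeta$ is bounded by an absolute constant. Splitting according to whether $|\zeta|\le\sqrt\delta$ gives
$$\|h-\Phi\|^2\le2\,\mathbb E|h-\Phi|\le4\Pr\big[|\zeta|\le\sqrt\delta\,\big]+2\sqrt\delta=O(\sqrt\delta).$$

Now pass from $h$ to $\Phi$ in (7). The middle term falls by at least $\delta/4$. The last term is a quadratic form of operator norm $O(1/k)$, so it rises by at most $O(\delta^{1/4}/k)$. Maximizing over $\delta\ge0$ gives $V(\Phi)-V_0\le O(k^{-4/3})$. ∎

Choose signs by Lemma 6 and then apply Lemma 5. Since $1/n\le3/k^2$, (6) shows that every oblivious rounding of the resulting instance satisfies
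$$\mathbb E\,\mathrm{QP}_A(\hat x)\le\frac2\pi+\frac1{\pi k}+k\,\mathbb E\psi(\rho)+O(k^{-4/3}).\tag{8}$$

It remains to find admissible families with $m\approx\pi\beta k^2$ and small inner products. We start from two classical configurations, of the kind used for cubature on spheres (see König, 1999). We then delete coordinates to reach the required dimension.

### 4.3 Kerdock codes

Let $N\ge16$ be a power of $4$. There are $N/2$ Hadamard matrices of order $N$ such that any two rows from different matrices have inner product $\pm\sqrt N$ (Kerdock, 1972; Cameron and Seidel, 1973).

*Proof of Theorem 2(a).* Let $y_1,\dots,y_m\in\{\pm1\}^N$ be all the rows of these matrices, so $m=N^2/2$. Then
$$\sum_{a,b,c,e}\Big(\frac1m\sum_iy_{ia}y_{ib}y_{ic}y_{ie}\Big)^2=\frac1{m^2}\sum_{i,l}(y_i^Ty_l)^4=\frac{N^4+(m-N)N^2}{m}=3N^2-2N .$$
Exactly $3N^2-2N$ tuples $(a,b,c,e)$ split into two pairs of equal indices, and each contributes $1$ on the left. All other terms therefore vanish. Equivalently, the functions $1$ and $i\mapsto y_{ia}y_{ib}$, for $a<b$, are orthonormal on $\{1,\dots,m\}$.

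Set $k=\lfloor\sqrt{m/(\pi\beta)}\rfloor$. Since $\pi\beta=\pi-7/3>1/2$, we have $k\le N$. Choose $k$ of the $N$ coordinates, and let $v_i$ be the restriction of $y_i$ to them, divided by $\sqrt k$. Orthonormality gives $\mathbb E\rho^2=1/k$, $\mathbb E\rho^4=(3k^2-2k)/k^4$, and condition 3. So the family is admissible for every choice of coordinates.

For a uniformly random choice and $i\ne l$, the mean of $\rho_{il}$ has absolute value at most $N^{-1/2}$. Apply Hoeffding's (1963) inequality for sampling without replacement, with a union bound over pairs. For some choice,
$$|\rho_{il}|=O\big(\sqrt{\log N/k}\big)\qquad\text{for all }i\ne l .$$
Hence $k\,\mathbb E\psi(\rho)=\beta k/m+O(k^{-2}\log^3N)$. Take $n=m+N$. Then
$$\frac1{\pi k}+\frac{\beta k}m=\frac{c_*}{\sqrt n}+O(1/n),$$
and (8) gives the bound on rounding.

For the true optimum, take $x_i=\sqrt k\,(v_i)_1\in\{\pm1\}$ for $i\le m$. Condition 1 gives $F(x)=1$, so $\mathrm{QP}_A^*\ge1-4/n$ by Lemma 5. ∎

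The same construction works for any smaller $k$ of order $\sqrt n$. For these $n$ and such ranks, the bound of Section 3.1 is thus also sharp up to $o(n^{-1/2})$.

### 4.4 All large sizes

The second family uses the quadratic phases of Wootters and Fields (1989).

*Proof of Theorem 2(b).* Put
$$\beta'=\beta+2\psi(1/2)=\frac43-\frac{27}{8\pi}.$$
Let $p$ be the largest prime with $3p^2+2p\le n$, and let $m=3p^2$. By the prime number theorem, $m=(1-o(1))n$. Set $\ell=\lfloor\frac12\sqrt{m/(\pi\beta')}\rfloor$ and $k=2\ell$. Since $\pi\beta'>3/4$, we have $\ell\le p$, and so $n\ge m+k$.

Take $L\subseteq\mathbb F_p$ of size $\ell$. For $t\in L$, define a character of $\mathbb Z_3\times\mathbb F_p^2$ by
$$\chi_t(s,a,b)=\exp\Big(2\pi\mathrm i\Big(\frac s3+\frac{at^2+bt}p\Big)\Big).$$
Our $m$ vectors are $v_{s,a,b}=\ell^{-1/2}(\chi_t(s,a,b))_{t\in L}\in\mathbb C^\ell=\mathbb R^k$. Then $\rho$ is distributed as $\operatorname{Re}z$, where $z=\frac1\ell\sum_{t\in L}\chi_t$ is evaluated at a uniform group element.

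Because $p$ is odd, the values $t+u$ and $t^2+u^2$ determine the unordered pair $\{t,u\}$. Averaging first over $s$ and then over $a,b$ gives
$$\mathbb E\rho^2=\tfrac12\mathbb E|z|^2=\frac1k,\qquad\mathbb E\rho^4=\tfrac38\mathbb E|z|^4=\frac38\cdot\frac{2\ell^2-\ell}{\ell^4}\le\frac3{k^2}.$$

The same fact, together with the $\mathbb Z_3$ component, shows that the following characters are distinct and nontrivial: $\chi_t\bar\chi_u$ for ordered pairs $t\ne u$, and $\chi_t\chi_u$ and $\bar\chi_t\bar\chi_u$ for unordered pairs, allowing $t=u$. A real quadratic form that vanishes on all the vectors can therefore involve only the squared moduli of the complex coordinates. This is condition 3.

If $(a,b)\ne(0,0)$, the average of $\chi_t(s,a,b)$ over all $t\in\mathbb F_p$ has modulus at most $p^{-1/2}$, by the evaluation of Gauss sums. Choosing $L$ at random as before, we can ensure $|\rho|=O(\sqrt{\log p/p})$ for all such elements. The three remaining elements give $\rho=1,-\frac12,-\frac12$. Hence
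$$k\,\mathbb E\psi(\rho)=\beta'k/m+O(k^{-2}\log^3p).$$
Now (8) bounds the rounded value by $2/\pi+(2\sqrt{\beta'/\pi}+o(1))/\sqrt n$, and $2\sqrt{\beta'/\pi}=0.57429\ldots$ ∎

## 5 Rounding to higher rank

Briët et al. (2010) also maximize $\sum_{i,l}A_{il}\,y_i^Ty_l$ over $y_i\in\mathcal S^d$. They round by $y_i=Gv_i/\|Gv_i\|$, where $G$ is a $d\times k$ standard Gaussian matrix. Briët et al. (2014) show that, for $t=v_i^Tv_l$,
$$\mathbb E\,y_i^Ty_l=\gamma(d)\,t\;{}_2F_1\big(\tfrac12,\tfrac12;\tfrac d2+1;t^2\big),\qquad\gamma(d)=\frac2d\Big(\frac{\Gamma((d+1)/2)}{\Gamma(d/2)}\Big)^2 .\tag{9}$$
Our method gives the sharp constant here too. For $d\ge2$, the worst case lies at the Barvinok–Pataki rank.

**Theorem 7.** *Let $d\ge2$ and $c_d=\sqrt2\,\big(1-\frac{4d+7}{4d+8}\gamma(d)\big)$. Applied to any optimal solution, this rounding has expected value at least*
$$\big(\gamma(d)+c_d/\sqrt n-4/n\big)\,\mathrm{SDP}_A^* .$$
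*For the sizes $n$ in Theorem 2(a), some instance with a unique optimal solution has expected value at most $(\gamma(d)+c_d/\sqrt n+O(1/n))\,\mathrm{SDP}_A^*$.*

*Proof.* In this proof, $a_j$ denotes the Taylor coefficients of (9), and $\beta=\sum_{j\ge5}a_j$. The coefficients are positive and sum to $1$, with $a_1=\gamma(d)$ and $a_3=\gamma(d)/(2d+4)$. Thus $c_d=\sqrt2(\beta+\frac32a_3)$. Each ratio $a_j/a_3$ with $j\ge5$ decreases in $d$. So $\beta/a_3$ is at most its value at $d=2$, which is $32/\pi-9<3/2$.

For the lower bound, discard indices with $w_i=0$, whose rows of $A$ vanish, and restrict to the range of $M$. Letting $\eta\to0$, we may use (2) with $H=M$ and no error term.

We need one more bound on $E_3$. Let $u_i=M^{-1/4}v_i\otimes v_i$ and $C=\sum_iw_iu_iu_i^T$. This matrix is PSD, with rank at most $n$ and trace $\sqrt q$. In the notation of (3),
$$\|C\|_F^2=\sum_{a,b,c,e}T_{abce}^2/\sqrt{\nu_a\nu_c}\le E_3 .$$
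The vectorization of $M^{1/4}$ has squared norm $\sqrt q$ and inner product $1$ with every $u_i$. So the top eigenvalue $\lambda$ of $C$ is at least $1/\sqrt q$. Therefore
$$E_3\ge\lambda^2+\frac{(\sqrt q-\lambda)^2}{n}\ge\frac1q+\frac{q-2}n ,$$
where the middle expression increases for $\lambda\ge1/\sqrt q$ because $q\le n$.

Put $Q=q+2$ and $\theta=(1+2\beta/a_3)/4\in[0,1]$. Give weight $\theta$ to the bound $E_3\ge3/Q$ of Lemma 4, and weight $1-\theta$ to the new bound. Together with $E_j\ge q/n$ for $j\ge5$, this yields
$$\sum_{j\ge3}a_jE_j\ge\Big(\frac\beta2+\frac{3a_3}4\Big)\Big(\frac2Q+\frac Qn\Big)-\frac4n\ge\frac{c_d}{\sqrt n}-\frac4n .$$

For the example, use the family of Section 4.3 with all $k=N$ coordinates. The estimate in Lemma 5 holds for vector outputs, with $y_i\otimes v_i$ in place of $x_iv_i$. All off-diagonal inner products are at most $N^{-1/2}$ in absolute value. So the expected value is at most
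$$a_1+\frac{3a_3}N+\frac{\beta N}{m}+O(N^{-2})=\gamma(d)+\frac{c_d}{\sqrt n}+O(1/n).\qquad∎$$

## 6 Concluding remarks

The $1/\sqrt n$ gain of hyperplane rounding follows from optimality of the relaxed solution alone. Its best constant is about $2.54$ times the one obtained from rank reduction, and no oblivious rounding of an optimal solution has a better one.

Theorem 2 bounds the expected value of a single run and is not an integrality gap. It does not restrict algorithms that keep the best of many runs, or that adjust the partition after seeing the rotated vectors.

We have not shown that the worst-case constant tends to $c_*$ along all $n$. The proof of Theorem 2(a) would give this if, for every large $k$, there were admissible families of $(\pi-7/3+o(1))k^2$ vectors in $\mathcal S^k$ with pairwise inner products $o(1)$.
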